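# Optimal Order of Feedback State-Space Models for Saturating Synaptic DMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotter, Schäfer, Zeitler, and Schober compute the signal of a saturating synapse by placing a linear channel model with $Q$ states in feedback with a nonlinear receptor law. We determine how accurate this architecture can be for their one-dimensional deterministic synapse, in continuous time, with a fixed observation window and a bounded dose. For fixed rate constants, their eigenfunction model has error at least of order $1/Q$, whereas the optimal error is $e^{-\Theta(Q)}$. Without saturation, a single channel model attains this exponential rate for all rate constants at once. With saturation, and a dose that can fill the receptors, this is impossible: the optimal worst-case error is $e^{-\pi\sqrt{2Q}}$, up to powers of $Q$. Saturation thus raises the worst-case number of states needed for accuracy $\varepsilon$ from $\Theta(\log(1/\varepsilon))$ to $(1+o(1))\log^2(1/\varepsilon)/(2\pi^2)$.

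## I. Introduction

In diffusive molecular communication (DMC), messages are carried by molecules in Brownian motion. The chemical synapse is a natural example. Neurotransmitters cross the synaptic cleft, bind reversibly to receptors, and are removed by enzymes. Because the number of receptors is finite, the received signal depends nonlinearly on the release and is usually computed numerically.

Saturation can be described by a nonlinear boundary condition for the diffusion equation. Such a condition was studied for a single binding site in [4] and for the synapse in [1], [2]. An earlier synaptic model was solved on a spatial grid [3]. The approach of [1], [2] is instead a state-space description (SSD): $Q$ eigenfunctions form a linear channel module, and the receptors act on it through a feedback loop. The module does not depend on the binding and unbinding rates. Since its order governs the cost of each time step, it is natural to ask how small that order can be.

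The closest earlier results concern the approximation of singular kernels. Root-exponential rates go back to Newman [5], with sharp forms in [6], [7]. They underlie optimal grids for diffusion [8] and Markovian approximations of fractional Volterra equations [9]. Short exponential sums for heat kernels are constructed in [10], and root-exponential upper and lower bounds for algebraic memory are given in [11].

These results do not determine the order needed for a synapse. Its input is smoothed by crossing the cleft, and the singular kernel is hidden in a nonlinear loop. A model may therefore reproduce the signal without reproducing the kernel.

In this work, we prove three results for the model of [1], with a fixed window and a bounded dose.

1. For fixed rate constants, eigenfunction truncation has error at least of order $1/Q$ (Theorem 1).
2. An explicit module has error $e^{-\Omega(Q)}$ if the rate constants are bounded or if saturation is absent. No module does better than $e^{-O(Q)}$ (Theorem 2).
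3. If the dose can fill the receptors, the best error that one module can guarantee for all rate constants lies between $Q^{-32}e^{-\pi\sqrt{2Q}}$ and $O(Q^{7/2})\,e^{-\pi\sqrt{2Q}}$. Tuning the module to the rate constants does not restore an exponential worst-case rate (Theorem 3).

The third result is the main one. When fast receptors fill up, the signal develops a nearly sharp corner, which probes the channel at frequencies that the input does not reach. We show that any accurate module, even an unstable one, must match the channel at most of these frequencies. We also show that, whatever the rate constants, the flux has bounded variation, so that nothing worse than a corner occurs. To our knowledge, both facts and the resulting separation are new. The approximation tools are classical and are credited where used.

Section II states the model. Section III derives properties of the exact signal, and Section IV constructs the SSDs. Section V proves the theorems, and Section VI concludes.

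## II. System Model

### A. Assumptions

Let $a$ be the cleft width, $D$ the diffusion coefficient, and $C^*$ the number of receptors. We measure length in units of $a$, time in units of $a^2/D$, and molecule numbers in units of $C^*$. The binding, unbinding, and degradation rates of [1] become
$$\alpha=\kappa_a a/D>0,\qquad \beta=\kappa_d a^2/D>0,\qquad k=\kappa_eC_Ea^2/D\ge0 .$$
We make the following assumptions.

- **A1)** The cleft is one-dimensional and initially empty. The signal is observed on a fixed window $[0,T]$.
- **A2)** Molecules are released at the presynaptic membrane according to a nonnegative measure $q$ on $[0,T]$ of mass $|q|\le M$.
- **A3)** The SSD runs in continuous time.
- **A4)** $MF(T)>1$, where $F(t)$ is the probability that a molecule released at time $0$ reaches the postsynaptic membrane undegraded by time $t$.

In [1], the one-dimensional geometry is justified by slow binding. It is also exact, at any binding rate, for laterally uniform release and receptor density. A2 allows arbitrary spike trains. A3 separates the error due to the number of states from the error due to sampling. A4 says that the dose can fill the receptors. It is used only in Lemmas 4 and 8 and in the lower bounds of Theorem 3.

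The positive constants $C,\gamma$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend on $k,M,T$, and on other parameters only when these are declared fixed. The orders $Q$ and $n$ of all approximations are sufficiently large.

### B. Postsynaptic Signal

The fraction $b(t)$ of bound receptors and the net binding flux $j=b'$ satisfy
$$\partial_tc=\partial_{xx}c-kc,\qquad -\partial_xc(0,t)=q,\qquad -\partial_xc(1,t)=j,$$
$$j=\alpha(1-b)\,c(1,t)-\beta b. \tag{1}$$
From now on, $c(t)$ means $c(1,t)$. We write $u=1-b$ and $p=\alpha c+\beta$. Then (1) takes the two forms
$$u'=\beta-pu,\qquad \alpha c=(-\log u)'+\beta(1/u-1). \tag{2}$$
The first gives $u>0$. The parabolic maximum principle then gives $c\ge0$ and $b\ge0$.

### C. Channel Modules

A *module of order $Q$* consists of a real $Q\times Q$ matrix $\mathbf A$ and vectors $\mathbf v_0,\mathbf v_1,\mathbf w\in\mathbb R^Q$. Starting from zero, it produces the signal $\tilde b$ through
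$$\mathbf z'=\mathbf A\mathbf z+\mathbf v_0q-\mathbf v_1\tilde b',\qquad \tilde c=\mathbf w^{\mathsf T}\mathbf z,\qquad \tilde b'=\alpha(1-\tilde b)\tilde c-\beta\tilde b. \tag{3}$$
No stability or sign condition is imposed. The error of the module is
$$\operatorname{err}(\alpha,\beta)=\sup_q\ \sup_{t\le T}|\tilde b(t)-b(t)|,$$
taken to be infinite if (3) blows up. We write $\operatorname{err}_0$ for the error without saturation, that is, with the factors $1-b$ and $1-\tilde b$ removed from (1) and (3).

## III. Transfer Function Model

### A. Boundary Representation

Let $s$ be the Laplace variable and $\sigma=\sqrt{s+k}$. Solving the diffusion equation gives
$$c=h*q-g*j,\qquad H(s)=\frac1{\sigma\sinh\sigma},\qquad G(s)=\frac{\coth\sigma}{\sigma}, \tag{4}$$
where $H,G$ are the transforms of
$$h(t)=\sum_{\mu\ge0}(-1)^\mu w_\mu e^{-\lambda_\mu t},\qquad g(t)=\sum_{\mu\ge0}w_\mu e^{-\lambda_\mu t}.$$
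Here $\lambda_\mu=k+\pi^2\mu^2$, $w_0=1$, and $w_\mu=2$ for $\mu\ge1$.

A module replaces $H,G$ by strictly proper real rational functions $\tilde H,\tilde G$, with kernels $\tilde h,\tilde g$. Any such pair is realized by a module whose order is the sum of the two degrees. Keeping the terms $\mu<Q$ in both series gives the *eigenfunction module* of order $Q$. This is the SSD of [1] in the limit of zero sampling interval.

The transforms of $h'+kh$ and $F'$ are $\sigma/\sinh\sigma$ and $1/\cosh\sigma$. Their product expansions show that $h'+kh\ge0$, and that $F'(t)>0$ for $t>0$. Both $H$ and $1/\cosh\sigma$ are $O(e^{-\gamma\sqrt{|s|}})$ on $\operatorname{Re}s=1$. Hence $h$ and $F$, extended by zero, are smooth, and
$$|h^{(n)}|+|F^{(n)}|\le C^{n+1}n!^2\quad\text{on }[0,T+1],\qquad n\ge0. \tag{5}$$
By the usual iteration for the Volterra equation (1), (4), the functions $b$ and $c$ are also smooth when extended by zero.

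Put $m=F*q$ and $\Phi y=g*y'$. Then (4) becomes
$$c=\Phi(m-b),\qquad m-b=Y*c, \tag{6}$$
where $Y$ has transform $\sigma\tanh(\sigma)/s$. With $\xi_\mu=\pi^2(\mu+\frac12)^2$,
$$Y(t)=\sum_{\mu\ge0}\frac{2\,(k+\xi_\mu e^{-(k+\xi_\mu)t})}{k+\xi_\mu}.$$
Both $Y$ and $g$ are positive and $O(t^{-1/2})$ on $(0,T+1]$.

### B. Regularity of the Signal

The following standard maximum principle yields estimates that are uniform in the rates.

**Lemma 1.** *Let $y,f\in C^1$ vanish at $0$, and let $p_1,r,\psi\ge0$ be continuous. If*
$$y'+p_1y+r\Phi y\le r\Phi f+\psi,$$
*then $y(t)\le\int_0^t(|f'|+\psi)$. The same holds if $g$ is replaced by a finite positive combination of nonincreasing exponentials.*

*Proof.* For $v\in C^1$ with $v(0)=0$, integration by parts gives
$$\Phi v(t)=g(t)v(t)+\int_0^t\big(v(t)-v(t-\tau)\big)(-g'(\tau))\,d\tau. \tag{7}$$
For $\eta>0$, let $v=\int_0^t(|f'|+\psi+\eta)-y$. Then $v'+p_1v+r\Phi v\ge\eta$. At a negative minimum of $v$, all three terms would be nonpositive. Thus $v\ge0$, and we let $\eta\to0$. ∎

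**Lemma 2.** *Uniformly in $\alpha,\beta,q$, on $[0,T+1]$,*
$$u'\le ku,\qquad |j|+c\lesssim|q|,\qquad \int|j'|\,dt\lesssim1 .$$

*Proof.* Let $\nu=u'/u=\beta/u-p$, which vanishes for $t\le0$. Suppose that $\nu$ first reaches a level $\nu_0>k$ at time $t$. Then $\nu'(t)\ge0$ and $j(t)<0$. For $\tau\ge0$ we have $u(t-\tau)\ge u(t)e^{-\nu_0\tau}\ge u(t)(1-\nu_0\tau)$, that is, $b(t)-b(t-\tau)\ge\tau j(t)$. Consequently, for $\lambda>0$,
$$\int_0^\infty e^{-\lambda\tau}j(t-\tau)\,d\tau=\lambda\int_0^\infty e^{-\lambda\tau}\big(b(t)-b(t-\tau)\big)\,d\tau\ge \frac{j(t)}\lambda .$$
Since $\pi^2\mu^2\le\lambda_\mu$, every term of
$$\big(g*(j'+kj)\big)(t)=\sum_\mu w_\mu\Big[j(t)-\pi^2\mu^2\int_0^\infty e^{-\lambda_\mu\tau}j(t-\tau)\,d\tau\Big]$$
is nonpositive. By (4) and $h'+kh\ge0$, it follows that $c'(t)\ge-kc(t)$. Therefore
$$\nu'(t)=-(\nu_0+p)\nu_0-\alpha c'\le-(\nu_0+p)\nu_0+kp<0 .$$
This contradiction proves the first estimate.

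Next put $r=\alpha u$. Differentiating (1) gives $j'=rc'-pj$, or
$$j'+pj+r\Phi j=r\Phi m'.$$
Lemma 1, applied to $\pm j$, gives $|j|\le\int|m''|\lesssim|q|$. The bound on $c$ follows from (6).

Finally, let $y=j'$. Differentiating again and using $\alpha c'=(y+pj)/u$, we obtain
$$y'+p_*y+r\Phi y=r\Phi m''-2pj^2/u,\qquad p_*=p+2j/u .$$
The first estimate gives $p_*\ge-2k$. Hence
$$y'+(p_*)_+y+r\Phi y\le r\Phi m''+2ky_+ .$$
Lemma 1 gives $y(t)\le\int_0^t(|m'''|+2ky_+)$, and Gronwall's inequality gives $y_+\lesssim1$. Thus $\int|y|=2\int y_+-j(T+1)\lesssim1$. ∎

The signal is much smoother if the rates are bounded or saturation is absent.

**Lemma 3.** *Suppose that $\alpha,\beta\le\alpha_0$ with $\alpha_0$ fixed, or that saturation is absent and $\alpha,\beta$ are arbitrary. Then $|j^{(n)}|\le C^{n+1}n!^2$ on $[0,T+1]$ for all $n\ge0$.*

*Proof.* Without saturation, $y=b^{(n)}$ satisfies $y'+\beta y+\alpha\Phi y=\alpha\Phi m^{(n)}$. Lemma 1 and (5) give the claim.

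With saturation, the case $n=0$ is Lemma 2. For $n\ge1$, define $|f|_n=\sup_t e^{-\Lambda nt}|f^{(n)}(t)|$. Then $|b|_n$ and $|g*j|_n$ are at most $\eta|j|_n$, where $\eta=\max\{1/\Lambda,G(\Lambda)\}$. By Lemma 2, we can fix $\Lambda$ so that $\eta(\alpha_0+\sup p)\le1/4$. By (5), $|h*q|_n\le K^nn!^2$ for some constant $K$.

Suppose that $|j|_l\le4\alpha_0K^ll!^2$ for $1\le l<n$. Then $|b|_l\le K^ll!^2$ and $|c|_l\le2K^ll!^2$. Leibniz's rule reads
$$j^{(n)}=\alpha uc^{(n)}-pb^{(n)}-\alpha\sum_{l=1}^{n-1}\binom nl b^{(l)}c^{(n-l)} .$$
Since $\sum_{l=1}^{n-1}\binom nl^{-1}\le1$, it gives $|j|_n\le3\alpha_0K^nn!^2+|j|_n/4$. This closes the induction. ∎

### C. Onset of Saturation

Under A4, consider the single release $q=M\delta_0$. Let $t_0\in(0,T)$ be the time at which $m=MF$ equals $1$. For fast binding, the signal is close to a function with a corner at $t_0$.

**Lemma 4.** *Fix $\beta$, let $\alpha$ be large, and put $t_\alpha=\alpha^{-2/3}$. For this release,*
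$$|b-\min\{1,m\}|\lesssim t_\alpha\quad\text{on }[0,T].$$
*If $t_\alpha\le\tau\le T-t_0$, then $u\gtrsim1/(\alpha\sqrt\tau)$ on $[0,t_0+\tau]$.*

*Proof.* By (6), $b\le m$. For $t<t_0$, this gives $u\gtrsim t_0-t$, and hence
$$c=\frac{j+\beta b}{\alpha u}\lesssim\frac1{\alpha(t_0-t)} .$$
For $t\le t_0-t_\alpha$, it follows that
$$0\le m-b=Y*c\lesssim\alpha^{-1}(t_0-t)^{-1/2}\le t_\alpha .$$
In particular, $u(t_0-t_\alpha)\lesssim t_\alpha$. Since $u'\le ku$, the bound $u\lesssim t_\alpha$ persists until $T$. This proves the first claim.

On $[0,t_0+\tau]$, the function $v=m-b$ now satisfies $0\le v\lesssim\tau$ and $|v'|\lesssim1$. By (7), $c=\Phi v\lesssim\int_0^\tau g\lesssim\sqrt\tau$. The equation $u'=\beta-pu$ gives $u\ge\beta/(\beta+C\alpha\sqrt\tau)$, and $\alpha\sqrt\tau\ge1$. ∎

## IV. State-Space Description

### A. Incorporation of Receptor Saturation

Call $\tilde G$ *passive* if $\tilde g$ is a finite positive combination of nonincreasing exponentials. For such modules, the nonlinear error is bounded by a linear residual.

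**Lemma 5.** *Let $\tilde G$ be passive, and let $\varphi$ be continuous with*
$$\tilde g*\varphi=(\tilde h-h)*q+(g-\tilde g)*j\quad\text{on }[0,T].$$
*Then, with or without saturation, $\tilde b$ exists on $[0,T]$ and $|\tilde b-b|\le\int_0^T|\varphi|$.*

*Proof.* Let $e=\tilde b-b$. Then $\tilde c-c=\tilde g*(\varphi-e')$, so
$$e'+pe+r\,\tilde g*e'=r\,\tilde g*\varphi,\qquad r=\alpha(1-\tilde b).$$
The first equation in (2) also holds for the module, and it shows that $r>0$. Without saturation, take $r=\alpha$ and $p=\beta$. Lemma 1, applied to $\pm e$, gives the bound. Blow-up is excluded because $\mathbf z+\mathbf v_1\tilde b$ solves a linear equation driven by $q$ and the bounded function $\tilde b$. ∎

In the Laplace domain, $\varphi=\varphi_1+\varphi_2$, where
$$\hat\varphi_1=\frac{\tilde H-H}{\tilde G}\,\hat q,\qquad \hat\varphi_2=\frac{G-\tilde G}{\tilde G}\,\hat j . \tag{8}$$
By causality, $j$ may be modified freely after time $T$.

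### B. Forward Path

**Lemma 6.** *There is a real rational function $\tilde H=O(s^{-4})$ of degree at most $2n+4$, with poles in $(-\infty,0]$, such that $|H-\tilde H|\lesssim e^{-\gamma n}|s|^{-3}$ on $\operatorname{Re}s=1$.*

*Proof.* Put $\Psi=(s+1)^3H$, $\Lambda=k+\pi^2(n+\frac12)^2$, and
$$B(s)=\Big(\frac{s-2-\Lambda}{s+\Lambda}\Big)^n\prod_{\mu=0}^n\frac{s-2-\lambda_\mu}{s+\lambda_\mu}.$$
Each factor has modulus $1$ on $\operatorname{Re}s=1$ and modulus at least $1$ to its left. In $\operatorname{Re}s\ge-\Lambda$, the only poles of $\Psi/B$ are the zeros of $B$. Let $S$ be the sum of the principal parts at these poles, and set $\tilde H=BS/(s+1)^3$. For $\operatorname{Re}s=1$, Cauchy's formula gives
$$|\Psi(s)-B(s)S(s)|\le\int_{\operatorname{Re}\zeta=-\Lambda}\frac{|\Psi(\zeta)|}{|B(\zeta)|}\,|d\zeta| .$$
On the line of integration, $\sigma=\sqrt{\zeta+k}$ satisfies $(\operatorname{Im}\sigma)^2-(\operatorname{Re}\sigma)^2=\pi^2(n+\frac12)^2$. Since $|\sinh\sigma|^2=\sinh^2\operatorname{Re}\sigma+\sin^2\operatorname{Im}\sigma$, this implies $|\sinh\sigma|\gtrsim e^{\operatorname{Re}\sigma}$.

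Where $|\operatorname{Im}\zeta|\le\Lambda$, we have $|1/B|\le2^{-n}$. Elsewhere, $\operatorname{Re}\sigma\gtrsim\sqrt{|\operatorname{Im}\zeta|}\ge n$. The integral is therefore $O(e^{-\gamma n})$. ∎

Both choices of $\tilde G$ below satisfy $|\tilde G|\gtrsim1/|s|$ on $\operatorname{Re}s=1$. With Lemma 6, $\varphi_1$ is then continuous and
$$\sup_{[0,T]}|\varphi_1|\lesssim e^{-\gamma n}. \tag{9}$$

### C. Feedback Path for Smooth Signals

Keep the modes $\mu\le n$ of $G$. The remainder is
$$\int\frac{d\varrho(\tau)}{1+\tau\sigma^2},\qquad \varrho=\sum_{\mu>n}\frac2{\pi^2\mu^2}\,\delta_{1/(\pi^2\mu^2)} .$$
Replace $\varrho$ by its $n$-point Gauss rule. The weights are positive and the nodes lie in $(0,(\pi n)^{-2})$, so the resulting $\tilde G$ is passive, of degree at most $2n+1$. The rule is exact below degree $2n$. Expanding the integrand in a geometric series therefore gives, on $\operatorname{Re}s=1$,
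$$|G-\tilde G|\lesssim\pi^{-4n}\ \text{ if }|\sigma|\le n,\qquad |G-\tilde G|\le1\ \text{ always}. \tag{10}$$
The second bound holds because $\varrho$ has mass at most $1/3$. On this line all terms of $\tilde G$ lie in one quadrant, so $|\tilde G|\ge|\sigma|^{-2}$.

### D. Feedback Path for Arbitrary Rates

Here we replace the cosines of [1] by the hyperbolic cosines $\cosh(\sigma_lx)$, where
$$\sigma_l=Xe^{-\pi\sqrt{l/2}}\quad(0\le l<n),\qquad X=e^{\pi\sqrt{n/2}}/n .$$
This is a rational Krylov projection [12] with nodes of the type used by Ganelius [6]. Choose an $L^2(0,1)$-orthonormal basis $\psi_l$ of their span whose derivatives are orthogonal, and put
$$\tilde G(s)=\sum_{l=0}^{n-1}\frac{\psi_l(1)^2}{\sigma^2+\|\psi_l'\|^2}. \tag{11}$$
This function is passive. Its analysis, and the lower bound in Section V, use
$$\Gamma_\vartheta(y)=\log\left|\frac{e^{y+i\vartheta}+1}{e^{y+i\vartheta}-1}\right|=\operatorname{artanh}\frac{\cos\vartheta}{\cosh y},\qquad \int_{\mathbb R}\Gamma_\vartheta\,dy=\pi\Big(\frac\pi2-|\vartheta|\Big) \tag{12}$$
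for $|\vartheta|\le\pi$. The integral follows by differentiating with respect to $\cos\vartheta$.

**Lemma 7.** *The function (11) satisfies $|\tilde G|\gtrsim1/|s|$ on $\operatorname{Re}s=1$. The kernel with transform $(G-\tilde G)/(s\tilde G)$ has $L^1(0,T)$ norm $O(n^{7/2}e^{-\pi\sqrt{2n}})$.*

*Proof.* For $\sigma>0$, $G$ is the maximum of $2v(1)-\int_0^1(v'^2+\sigma^2v^2)$ over $v\in H^1(0,1)$. It is attained at a multiple of $\cosh(\sigma x)$. The maximum over the chosen span is $\tilde G$. Hence $G-\tilde G\ge0$ for $\sigma>0$, with a double zero at each $\sigma_l$.

The function $Z=\sigma\tilde G$ has positive real part for $\operatorname{Re}\sigma>0$, so $S=(Z-1)/(Z+1)$ is bounded by $1$ there. The same transformation takes $\sigma G$ to $e^{-2\sigma}$. By the Schwarz lemma,
$$|S-e^{-2\sigma}|\le2|B|^2,\qquad B=\prod_l\frac{\sigma-\sigma_l}{\sigma+\sigma_l}.$$

We work in the region $|\sigma|\ge\frac12$, $|\arg\sigma|\le\vartheta:=\pi/4+1/n$. First let $|\sigma|\le X$, and put $d=\log(X/|\sigma|)$ and $V=\pi\sqrt{n/2}$. The function $\Gamma_\vartheta$ is even, bounded, and unimodal, and it decays exponentially. Comparing the sum with an integral gives
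$$-\log|B|\ge\sum_l\Gamma_\vartheta\big(\pi\sqrt{l/2}-d\big)\ge\frac4{\pi^2}\int_0^Vv\,\Gamma_\vartheta(v-d)\,dv-C\ge d-C .$$
In the last step we extend the integral to $\mathbb R$ and use (12). The part $v<0$ is negative, and the part $v>V$ is $O(Ve^{d-V})=O(1)$. Thus, throughout the region,
$$|B|\lesssim\min\{1,|\sigma|/X\}.$$

On the positive axis, $\sigma Z(\sigma)$ is nondecreasing and $Z(\sigma_l)=\coth\sigma_l\ge1$. Consecutive nodes have bounded ratios, and the smallest node is below $\frac12$. In the region, the terms of (11) lie in a sector of opening at most $2\pi/3$. Hence
$$|Z(\sigma)|\gtrsim Z(|\sigma|)\gtrsim\min\{1,X/|\sigma|\},$$
which proves the first claim.

Now consider the rays $s=1+\rho e^{\pm2i\vartheta}$, $\rho\ge0$. They correspond to points of the region, and $|s|\asymp|\sigma|^2$ on them. The identity
$$\frac G{\tilde G}-1=\frac{(e^{-2\sigma}-S)(1+1/Z)}{1-e^{-2\sigma}}$$
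gives, on these rays,
$$\left|\frac{G-\tilde G}{s\tilde G}\right|\lesssim X^{-2}\min\{1,X/|\sigma|\}.$$
The transform is analytic off $(-\infty,0]$, so we may invert it along the rays. There, $\int_0^T|e^{st}|\,dt\lesssim n/|s|$. The norm of the kernel is thus $O(nX^{-2}\log X)$, as claimed. ∎

## V. Results

### A. Eigenfunction Truncation

**Theorem 1.** *For fixed $\alpha,\beta$, the eigenfunction module satisfies $\operatorname{err}(\alpha,\beta)\gtrsim1/Q$.*

*Proof.* Take $q=M\delta_0$, and let $\varepsilon$ be the error. We may assume that $\varepsilon\le\frac12\min_{[0,T]}u$. Then (2) gives $\int_0^T(\tilde c-c)=O(\varepsilon)$. On the other hand,
$$\int_0^T(\tilde c-c)=M\int_0^T(\tilde h-h)+\big((g-\tilde g)*b\big)(T)-\big(\tilde g*(\tilde b-b)\big)(T).$$
The first term is an alternating series with decreasing terms, and is $O(Q^{-2})$. The last term is $O(\varepsilon)$. Since $b>0$ on $[T/2,T]$, the middle term is at least $\gamma\sum_{\mu\ge Q}\lambda_\mu^{-1}\gtrsim1/Q$. ∎

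### B. Bounded Rates and Nonsaturating Receptors

**Theorem 2.** *(a) There are modules of order $Q$ such that, for every fixed $\alpha_0$,*
$$\sup_{\alpha,\beta\le\alpha_0}\operatorname{err}(\alpha,\beta)\lesssim e^{-\gamma Q},\qquad \sup_{\alpha,\beta>0}\operatorname{err}_0(\alpha,\beta)\lesssim e^{-\gamma Q}.$$
*(b) For fixed $\alpha,\beta$, every module of order $Q$ has $\operatorname{err}\ge e^{-CQ}$ and $\operatorname{err}_0\ge e^{-CQ}$.*

*Proof of (a).* Combine Sections IV-B and IV-C, which uses at most $4n+5$ states. Multiply $j$ by a cutoff that equals $1$ on $[0,T]$, vanishes after $T+1$, and has derivative bounds of the form (5). Lemma 3 and repeated integration by parts give $|\hat j|\lesssim e^{-\gamma\sqrt{|s|}}$ on $\operatorname{Re}s=1$. By (8) and (10), $\varphi_2$ is continuous and $O(e^{-\gamma n})$. Lemma 5 and (9) finish the proof.

*Proof of (b).* We combine the Borsuk–Ulam argument for nonlinear widths [13] with a biorthogonal construction in the spirit of [14].

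Let the error $\varepsilon$ be finite. Put $n=Q+1$, $\ell=T/(2n^2)$, and $t_l=T/2-l\ell$ for $0\le l\le n$. For $0<\eta\le M$ and $v\in\mathbb R^{n+1}$ with $\sum|v_l|=1$, consider the release $\eta\sum_l(v_l)_+\delta_{t_l}$. The state $(\mathbf z,\tilde b)\in\mathbb R^n$ just after time $T/2$ depends continuously on $v$. By the Borsuk–Ulam theorem, some pair $\pm v$ produces the same state, and hence the same model signal on $[T/2,T]$.

For either release, the difference $e$ between the exact signals with and without saturation satisfies $e'+\beta e+\alpha\Phi e=-\alpha bc$. It is $O(\eta^2)$ by Lemmas 1 and 2. Therefore the nonsaturating response $y$ to the signed input $\sum_lv_l\delta_{t_l}$ satisfies
$$|y|\lesssim\varepsilon/\eta+\eta\quad\text{on }[T/2,T]. \tag{13}$$
This also holds when $\varepsilon$ denotes $\operatorname{err}_0$.

The nonsaturating transfer function is $\alpha/E(s)$, where
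$$E(s)=(s+\beta)\sigma\sinh\sigma+\alpha s\cosh\sigma$$
is entire and $O(e^{2\sqrt{|s|}})$. Since $E(-\lambda_\mu)=-\alpha\lambda_\mu(-1)^\mu$, it has a zero $-\rho$ with $\rho\in(\lambda_\mu,\lambda_{\mu+1})$ for each $\mu\ge1$. By the maximum principle and Cauchy's estimate,
$$\frac{E(s)}{s+\rho}=\sum_le_ls^l,\qquad |e_l|\lesssim\frac{e^{2l}}{l!^2},$$
uniformly in $\rho$.

Let $\chi(t)=\exp\big(-\frac{30}{t-T/2}-\frac{30}{T-t}\big)$ on $(T/2,T)$, and $\chi=0$ elsewhere. Cauchy's estimate, on a disc whose radius is half the distance to the endpoints, gives $|\chi^{(l)}|\le10^{-l}l!^2$. Thus $\psi=\sum_le_l(-1)^l\chi^{(l)}$ is bounded uniformly in $\rho$. With $V(z)=\sum_lv_lz^l$, Parseval's formula on $\operatorname{Re}s=1$ yields
$$\int y\psi\,dt=\alpha V(e^{-\rho\ell})\int\chi(t)e^{-\rho(t-T/2)}\,dt .$$
The last integral is at least $e^{-C\sqrt\rho}$.

Take $\mu=2n,2n+2,\dots,4n$. By (13), $|V|\le e^{Cn}(\varepsilon/\eta+\eta)$ at $n+1$ points of $(0,1)$ whose gaps are at least $\gamma/n$. Lagrange interpolation gives
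$$1=\sum_l|v_l|\le\frac{(4n/\gamma)^n}{n!}\,e^{Cn}(\varepsilon/\eta+\eta).$$
Taking $\eta=e^{-C'n}$ with $C'$ large proves (b). ∎

The proof of (b) uses only that the state has dimension $Q+1$, depends continuously on the release amounts, and determines the subsequent signal. It therefore applies to every nonlinear model with these properties.

### C. Impact of Receptor Saturation on the Number of States

**Theorem 3.** *(a) There are modules of order $Q$ with*
$$\sup_{\alpha,\beta>0}\operatorname{err}(\alpha,\beta)\lesssim Q^{7/2}e^{-\pi\sqrt{2Q}}.$$
*(b) Assume A4 and fix $\beta$. For large $Q$, every module of order $Q$ satisfies*
$$\sup_{\alpha>0}\operatorname{err}(\alpha,\beta)\ge Q^{-32}e^{-\pi\sqrt{2Q}}.$$
*(c) Under the same assumptions, let $\alpha_Q=\exp(\frac{3\pi}5\sqrt{5Q})$. Every module of order $Q$, including one designed for $(\alpha_Q,\beta)$, satisfies*
$$\operatorname{err}(\alpha_Q,\beta)\ge Q^{-32}e^{-\pi\sqrt{5Q}}.$$
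*Both lower bounds hold already for the single release $q=M\delta_0$.*

*Proof of (a).* Use $O(\sqrt Q)$ states in Lemma 6, so that $\varphi_1=O(e^{-\pi\sqrt{2Q}})$. Use the remaining $n=Q-O(\sqrt Q)$ states in (11). By (8), $\varphi_2$ is the convolution of $j'$ with the kernel of Lemma 7. It is continuous, and Lemma 2 gives
$$\int_0^T|\varphi_2|\lesssim n^{7/2}e^{-\pi\sqrt{2n}}$$
uniformly in $\alpha,\beta,q$. Since $\sqrt n=\sqrt Q-O(1)$, Lemma 5 proves the claim. ∎

For the lower bounds, consider an arbitrary module. Write $\tilde G=R/P$ with $P(s)=\det(s\mathbf I-\mathbf A)$, and define the real polynomial
$$U(\sigma)=P(\sigma^2-k)+\sigma R(\sigma^2-k)$$
of degree $2Q$. The ratio $U(-\sigma)/U(\sigma)$ equals $(1-\sigma\tilde G)/(1+\sigma\tilde G)$, so it measures how far $\tilde G$ is from $1/\sigma$.

Put $\sigma_\omega=\sqrt\omega\,e^{i\pi/4}$. Call a frequency $\omega$ *regular* if $|\log(\sqrt\omega/|\zeta|)|\ge Q^{-2}$ for every nonzero root $\zeta$ of $U$. The other frequencies have $d\omega/\omega$-measure at most $8/Q$. The next lemma recovers the channel at a regular frequency from the corner in the signal.

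**Lemma 8.** *Assume A4 and fix $\beta$. Suppose that the error for $q=M\delta_0$ is at most $\varepsilon$, where $\varepsilon\ge e^{-10\sqrt Q}$. Let $\omega$ be regular, with*
$$Q^7\le\omega\le Q^{-7}\alpha^{2/3},\qquad \eta:=Q^{13}\varepsilon\alpha/\sqrt\omega<1 .$$
*Then $|U(-\sigma_\omega)|\le\eta\,|U(\sigma_\omega)|$.*

*Proof.* The hypotheses imply $\omega\le1/\varepsilon\le e^{10\sqrt Q}$. Set
$$s_1=1+i\omega,\quad \rho=\omega/Q^3,\quad \ell=Q^5/\omega,\quad \tau=2Q\ell,\quad W=\max_\pm|U(\pm\sigma_\omega)| .$$

*Step 1: local polynomial bounds.* On the disc $|s-s_1|\le2\rho$, we have $\sigma/\sigma_\omega=1+O(Q^{-3})$. By regularity, each linear factor of $U(\pm\sigma)$ differs from its value at $\sigma_\omega$ by a factor $1+O(1/Q)$. Hence $|U(\pm\sigma)|\asymp|U(\pm\sigma_\omega)|$ on the disc.

It follows that $|P|\lesssim W$ and $|R|\lesssim W/\sqrt\omega$ there. The Taylor coefficients at $s_1$ therefore satisfy
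$$|P_l|+\sqrt\omega\,|R_l|\lesssim W(2\rho)^{-l}. \tag{14}$$
Likewise, the function $\Delta(s)=P/\sigma-R=U(-\sigma)/\sigma$ satisfies, for $|y|\le\rho$,
$$|\Delta(s_1)|\asymp\frac{|U(-\sigma_\omega)|}{\sqrt\omega},\qquad |\Delta(s_1+iy)-\Delta(s_1)|\lesssim|\Delta(s_1)|\frac{|y|}\rho . \tag{15}$$

*Step 2: a test function at the corner.* Let $\chi$ be the $2Q$-fold convolution of the uniform probability density on $[-\ell,\ell]$, translated to $t_0$. Its support $[t_0-\tau,t_0+\tau]$ lies in $(0,T)$. It has its maximum at $t_0$, so $\chi(t_0)\ge1/(2\tau)$. Also, $\|\chi^{(l)}\|_1\le\ell^{-l}$ for $l\le Q+1$. Put $\theta=e^{-s_1t}\chi$ and
$$I=\int\big[c\,P(-\partial_t)\theta+j\,R(-\partial_t)\theta\big]\,dt .$$
Since $\rho\ell=Q^2$, (14) gives
$$\|P(-\partial_t)\theta\|_1\lesssim W,\qquad \|\partial_tP(-\partial_t)\theta\|_1\lesssim W\omega,\qquad \|\partial_tR(-\partial_t)\theta\|_1\lesssim W\sqrt\omega .$$

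*Step 3: accuracy makes $I$ small.* For $t>0$, the module satisfies $P(\partial_t)\tilde c+R(\partial_t)\tilde b'=0$. We may thus replace $c$ and $j$ in $I$ by $c-\tilde c$ and $(b-\tilde b)'$.

On the support of $\chi$, Lemma 4 gives $\varepsilon/u\lesssim\varepsilon\alpha\sqrt\tau\lesssim Q^{-10}$. With $\tilde u=1-\tilde b$, it follows that
$$|\log u-\log\tilde u|\lesssim\varepsilon\alpha\sqrt\tau,\qquad |1/u-1/\tilde u|\lesssim\varepsilon\alpha^2\tau .$$
Express $c-\tilde c$ by (2) and integrate by parts. Since $\alpha\ge\omega^{3/2}$, we obtain
$$|I|\lesssim W\varepsilon\big(\omega\sqrt\tau+\alpha\tau+\sqrt\omega\big)\lesssim WQ^6\varepsilon\alpha/\omega . \tag{16}$$

*Step 4: evaluation of $I$.* Let $\hat j$ be the transform of $j\mathbf 1_{[0,T]}$. By Lemma 2, $|\hat j(s)|\lesssim1/|s|$ on $\operatorname{Re}s=1$. Parseval's formula and (4) give
$$I=\frac1{2\pi}\int_{\mathbb R}\big[MPH-(PG-R)\hat j\big](s_1+iy)\,e^{iyt_0}\Big(\frac{\sin\ell y}{\ell y}\Big)^{2Q}dy .$$
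For $|y|>\rho$, the bracket is $O(W(|y|/\rho)^Q)$ by (14). This range contributes $O(W\rho Q^{-4Q})=O(We^{-Q})$.

For $|y|\le\rho$, both $H$ and $G-1/\sigma$ are $O(e^{-\gamma\sqrt\omega})$. We may therefore replace the bracket by $-\Delta\hat j$, again at cost $O(We^{-Q})$. By (15), replacing $\Delta$ by $\Delta(s_1)$ costs
$$O\big(|\Delta(s_1)|/(\omega\rho\ell^2)\big)=O\big(|\Delta(s_1)|Q^{-7}\big).$$
Restoring the full range of integration yields
$$I=-\Delta(s_1)\Big[\int j\theta\,dt+O(Q^{-7})\Big]+O(We^{-Q}). \tag{17}$$

*Step 5: the corner is detected.* We have $\|\theta'\|_1\lesssim\omega$ and $t_\alpha\omega\le Q^{-7}$. By Lemma 4, replacing $b$ by $\min\{1,m\}$ in $\int j\theta=-\int b\theta'$ costs $O(Q^{-7})$. Two integrations by parts then give
$$\int j\theta\,dt=\int_0^{t_0}m'\theta\,dt+O(Q^{-7})=-\frac{m'(t_0)\chi(t_0)e^{-s_1t_0}}{s_1}+O\big((\omega\ell)^{-2}+Q^{-7}\big).$$
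The main term has modulus at least $\gamma/(\omega\tau)\gtrsim Q^{-6}$, so it dominates the errors. Combining this with (15)–(17), we find
$$|U(-\sigma_\omega)|\lesssim WQ^{12}\varepsilon\alpha/\sqrt\omega=\eta W/Q .$$
For large $Q$, the left side is at most $\eta W<W$. Hence $W=|U(\sigma_\omega)|$, and the lemma follows. ∎

A polynomial of degree $2Q$ cannot satisfy this estimate over too wide a band. The following is Newman's argument [5], adapted to the ray $\arg\sigma=\pi/4$.

**Lemma 9.** *For every measurable $\Omega\subset(0,\infty)$,*
$$\int_\Omega\log\left|\frac{U(\sigma_\omega)}{U(-\sigma_\omega)}\right|\frac{d\omega}\omega\le\pi^2Q .$$

*Proof.* Roots at zero contribute nothing. After averaging with its conjugate, a root $\zeta=-|\zeta|e^{i\vartheta}$ contributes
$$\tfrac12\big(\Gamma_{\pi/4-\vartheta}(y)+\Gamma_{\pi/4+\vartheta}(y)\big),\qquad y=\log(\sqrt\omega/|\zeta|).$$
By (12), this expression has the sign of $\cos\vartheta$. When it is positive, its integral over $y\in\mathbb R$ is $\pi(\pi/2-\max\{\pi/4,|\vartheta|\})\le\pi^2/4$. There are $2Q$ roots, and $d\omega/\omega=2\,dy$. ∎

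*Proof of Theorem 3(b).* Suppose that the error is at most $\varepsilon=Q^{-32}e^{-\pi\sqrt{2Q}}$ for all $\alpha$. Put $\omega_1=Q^{-24}/\varepsilon$. For each regular $\omega\in[Q^7,\omega_1]$, apply Lemma 8 with $\alpha=(Q^7\omega)^{3/2}$. Then $\eta=Q^{47/2}\varepsilon\omega<\omega/\omega_1$.

Let $L=\log(\omega_1/Q^7)=\pi\sqrt{2Q}+\log Q$. Applying Lemma 9 to these frequencies gives
$$\pi^2Q\ge\int_{Q^7}^{\omega_1}\log\frac{\omega_1}\omega\,\frac{d\omega}\omega-\frac{8L}Q=\frac{L^2}2-\frac{8L}Q .$$
This is false for large $Q$. ∎

*Proof of Theorem 3(c).* Put $L=\pi\sqrt{5Q}$, so that $\alpha_Q=e^{3L/5}$. Suppose that the error is at most $\varepsilon=Q^{-32}e^{-L}$. Lemma 8 applies to every regular $\omega$ with $7\log Q\le\log\omega\le2L/5-7\log Q$, and
$$-\log\eta=\tfrac25L+\tfrac12\log\omega+19\log Q .$$
Lemma 9 gives
$$\pi^2Q\ge\big(\tfrac25L-14\log Q\big)\big(\tfrac12L+19\log Q\big)-O(L/Q)=\pi^2Q+\tfrac35L\log Q-O(\log^2Q),$$
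which is again false for large $Q$. ∎

## VI. Conclusions

We have determined how far the feedback SSD of [1] can be improved on a fixed window with a bounded dose. For any fixed synapse, including the slowly binding one simulated in [1], accuracy $\varepsilon$ requires $\Omega(1/\varepsilon)$ eigenfunctions, while $\Theta(\log(1/\varepsilon))$ suitably chosen states are necessary and sufficient.

If one module must serve all rate constants and the dose can fill the receptors, the optimal order is $(1+o(1))\log^2(1/\varepsilon)/(2\pi^2)$. This increase requires both saturation and unbounded rate constants, since removing either restores the logarithmic order.

The results are asymptotic and do not include sampling errors. The lower bounds of Theorem 3 concern linear modules in feedback with the exact receptor law, and we do not claim them for general nonlinear models. For modules tuned to the rate constants, the worst-case order is still $\Theta(\log^2(1/\varepsilon))$. Its leading constant, which our bounds place between $1/(5\pi^2)$ and $1/(2\pi^2)$, remains open.
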